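\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\texttt{clip}}
\newcommand{\alg}{\textsf{ZO-anchored-SSTM}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The Price of Local Assumptions in Zeroth-order Stochastic Convex
Optimization with Infinite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kornilov et al.\ (2023) gave an accelerated two-point method for non-smooth
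stochastic convex problems whose random Lipschitz constant has a moment of order
$\alpha\in(1,2]$. Their assumptions are needed only on the ball of radius $3R$
around a solution $x^*$, where $R\ge\|x^0-x^*\|$. We determine how far this region
can be shrunk and at what cost, for methods that may query anywhere. Among convex
regions of fixed shape that are rotationally symmetric about the segment
$[x^0,x^*]$, the threshold is the ball having this segment as a diameter. If the
region misses part of that ball, exponentially many calls in the dimension $d$ are
necessary. If it is that ball with a relative margin $\rho$, the oracle complexity
is $\Theta_\alpha\big(d\,\rho^{-\frac{\alpha+1}{2(\alpha-1)}}
\eps^{-\frac{\alpha}{\alpha-1}}\big)$, for small $\rho$ and accuracy $\eps$,
constant confidence, and $d\rho$ at least logarithmic in $1/(\rho\eps)$. Here
convexity is asked of the expected objective. If every realization is convex on
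the region, the rate remains tight for $\alpha=2$, and is tight within a factor
$\rho^{-1/2}$ for $\alpha<2$. The upper bound is attained by an accelerated method.
\end{abstract}

\section{Introduction}

We study the non-smooth stochastic problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x),\qquad f(x)=\EE_\xi[f(x,\xi)],
\end{equation}
under two-point feedback. A call names two points, draws a fresh $\xi$, and
returns the values of $f(\cdot,\xi)$ at both. The Lipschitz constant $M_2(\xi)$ of
a realization satisfies only $\EE[M_2(\xi)^\alpha]\le M_2^\alpha$ for some
$\alpha\in(1,2]$. Throughout, $q=\alpha/(\alpha-1)\ge2$, norms are Euclidean, and
$R$ bounds the distance from the starting point $x^0$ to a solution $x^*$.

For finite variance, optimal numbers of calls were obtained in
\cite{duchi,shamir}, and smoothing was combined with acceleration and batching in
\cite{power}. Kornilov et al.\ \cite{kornilov} carried this over to infinite
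variance. Their method \textsf{ZO-clipped-SSTM} finds an $\eps$-solution with high
probability in $\widetilde\cO(d^{1/4}M_2R/\eps)$ iterations and
$\widetilde\cO((\sqrt dM_2R/\eps)^q)$ calls.

One of the contributions emphasized in \cite{kornilov} is locality. The full
version of their convex result \cite[Theorem 3]{kornilov} imposes its assumptions
only on $B_{3R}(x^*)$, enlarged by the smoothing radius. This follows the
first-order analyses \cite{gorbunov,sadiev}. The method does not know where this
region is. Beyond it no moment bound is available, so an event too rare to be
observed can move the mean arbitrarily. Replies from outside can therefore be
misleading while looking entirely regular. This leads to our question: \emph{how
small can the region be, and how many calls does it cost to shrink it?}

Three lines of work are close to ours.
\begin{itemize}
\item Liu \cite{liu} improved the analysis of clipping by separating directional
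moments from moments of the norm; see also \cite{zhang}. El Bakkali et al.\
\cite{bakkali} clip each scalar finite difference before averaging. Our gradient
estimate uses both ideas.
\item It is classical that the Tikhonov regularization path and Haugazeau-type
projection methods stay in the ball with diameter $[x^0,x^*]$; see
\cite{bauschke,bello} for the latter. Momentum methods with vanishing Tikhonov
regularization are studied in \cite{attouch,adly}. Our method is of this kind.
\item Lower bounds based on rare events and on hidden random directions go back to
\cite{nemirovski}; see \cite{risteski} for inexact values and \cite{duchi} for
two-point feedback. Carmon and Hinder \cite{carmon} quantify the cost of a
different lack of knowledge, that of the problem parameters.
\end{itemize}
None of these works gives a lower bound in terms of the region on which the
assumptions hold.

\subsection{Contributions}

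For $\rho\ge0$ define
\begin{equation}\label{eq:thales}
T_\rho=\{x:\la x-x^0,x-x^*\ra\le\rho R^2\}.
\end{equation}
We call $T_0$, the ball with diameter $[x^0,x^*]$, the \emph{Thales ball}. The set
$T_\rho$ is a concentric ball of radius at most $(\frac12+\rho)R$, and
$T_\rho\subset B_{2R}(x^*)$ for $\rho\le1$. Suppose that convexity of $f$ and the
moment bound hold on $T_\rho$, where $0<\rho\le1$, and take $M_2=R=1$. Up to
logarithms, an $\eps$-solution can then be found with high probability using
\begin{align*}
d^{1/4}(\rho\eps)^{-1}&\quad\text{successive iterations},\\
(d\rho^{1/2}+\rho^{-1/2})(\rho\eps)^{-q}&\quad\text{oracle calls}.
\end{align*}
Our main results are the accompanying lower bounds.
\begin{itemize}
\item \textbf{The price of the margin.} For small $\rho,\eps$ and
$d\rho\gtrsim q\ln\frac1{\rho\eps}$, every method needs
$\Omega_\alpha(d\rho^{1/2}(\rho\eps)^{-q})$ calls, which matches the upper bound.
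Queries are unrestricted. In the hard problems $f$ is convex and Lipschitz on all
of $\R^d$, and only the moment bound is local.
\item \textbf{Convex realizations.} Suppose that each $f(\cdot,\xi)$ is convex on
the region, as in \cite{kornilov}. In the same range of parameters we prove the
lower bound $\Omega_\alpha(d\max\{\rho^{1-q},\rho^{-3/2}\}\eps^{-q})$. It is tight
for $\alpha=2$ and leaves a gap of at most $\rho^{-1/2}$ otherwise. It exceeds
$(\sqrt d/\eps)^q$ once $\rho\ll d^{-(2-\alpha)/2}$, so the guarantee of
\cite{kornilov} cannot be extended to such margins by any method.
\item \textbf{The threshold region.} If the assumptions hold on a convex body of
revolution about $[x^0,x^*]$, of fixed shape, that does not contain $T_0$, then
$e^{\Omega(d)}$ calls are needed for a small constant accuracy, even without noise.
\end{itemize}
For constant $\rho$ our upper bound is linear in $d$, against $d^{q/2}$ in
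\cite{kornilov}. We regard this as a by-product, since it comes from the
directional-moment idea of \cite{liu}.

\subsection{Paper organization}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} states the lower
bounds, the method and its guarantee. Section~\ref{sec:details} explains the
arguments, and Section~\ref{sec:conclusion} lists what remains open. Complete
proofs are in Appendices~\ref{app:lower}--\ref{app:upper}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Assumptions on a subset.}
The mean $f$ is finite everywhere and has a global minimizer $x^*$ with
$\|x^0-x^*\|\le R$. An $\eps$-solution is a point with $f(x)-f(x^*)\le\eps$. Let
$Q$ be a convex set containing $x^0$ and $x^*$.

\begin{assumption}[Convexity]\label{as:convex}
The function $f$ is convex on $Q$.
\end{assumption}

\begin{assumption}[Moment of the Lipschitz constant]\label{as:moment}
Each $f(\cdot,\xi)$ is $M_2(\xi)$-Lipschitz on $Q$, and
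$\EE[M_2(\xi)^\alpha]\le M_2^\alpha$.
\end{assumption}

A problem has \emph{convex realizations} if, in addition, every $f(\cdot,\xi)$ is
convex on $Q$. In the upper bound we allow the oracle to return
$f_\delta(x,\xi)=f(x,\xi)+\delta(x)$, with adversarial noise $|\delta|\le\Delta$
on $Q$. The lower bounds hold with $\delta\equiv0$.

\paragraph{Methods.}
A method may be randomized and adaptive, and may query and output any points of
$\R^d$. It knows $x^0$, all numerical parameters, and the rule that determines $Q$
from $x^*$. It does not know $x^*$. Substituting $x^0+Rx$ for $x$ and dividing
values by $M_2R$ reduces any problem to
\begin{equation}\label{eq:units}
x^0=0,\qquad R=M_2=1.
\end{equation}
We use these units in the algorithm and in all proofs. The letters $c,C$ denote
positive absolute constants, which may change between occurrences.

\paragraph{Randomized smoothing.}
Let $\mathbf u$ and $\mathbf e$ be uniform on the unit ball and the unit sphere.

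\begin{lemma}[{\cite[Theorem 2.1]{power}}]\label{lem:smooth}
If $\varphi$ is convex and $1$-Lipschitz on $\R^d$, then
$\varphi_\tau(x)=\EE\,\varphi(x+\tau\mathbf u)$ is convex, $1$-Lipschitz and
$(\sqrt d/\tau)$-smooth. Moreover, $\varphi\le\varphi_\tau\le\varphi+\tau$ and
$\nabla\varphi_\tau(x)=\frac d\tau\EE[\varphi(x+\tau\mathbf e)\mathbf e]$.
\end{lemma}

We also use concentration on the sphere \cite{ledoux}: a $G$-Lipschitz function
$\phi$ with mean zero satisfies $\PP(|\phi(\mathbf e)|>t)\le2e^{-cdt^2/G^2}$.

\paragraph{Gradient estimation.}
Let $\clip(y,\lambda)$ be the projection of $y\in\R$ onto $[-\lambda,\lambda]$.
One call produces
\begin{equation}\label{eq:estimate}
g_\lambda(x)=\sqrt d\,\clip(Y,\lambda)\,\mathbf e,\qquad
Y=\frac{\sqrt d}{2\tau}\big(f_\delta(x+\tau\mathbf e,\xi)
-f_\delta(x-\tau\mathbf e,\xi)\big).
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Lower bound near the Thales ball}

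\begin{theorem}[Price of the margin]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let
$\alpha\in(1,2]$ and
\begin{equation}\label{eq:regime}
0<\rho\le c,\qquad 0<\eps\le cM_2R,\qquad d\rho\ge Cq\ln\frac{M_2R}{\rho\eps}.
\end{equation}
Suppose a method makes at most $N$ calls and returns an $\eps$-solution with
probability at least $1/2$ on every problem satisfying
Assumptions~\ref{as:convex} and~\ref{as:moment} with $Q=T_\rho$. Then
\begin{equation}\label{eq:lower1}
N\ge d\sqrt\rho\left(\frac{cM_2R}{\rho\eps}\right)^{q}.
\end{equation}
If success is required only on those problems that have convex realizations, then
\begin{equation}\label{eq:lower2}
N\ge d\max\{\rho^{1-q},\rho^{-3/2}\}\left(\frac{cM_2R}{\eps}\right)^{q}.
\end{equation}
Both bounds remain valid if $f$ is promised to be convex and $M_2$-Lipschitz on
$\R^d$.
\end{theorem}

\begin{remark}[Zero margin]
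For $Q=T_0$ and $\eps<M_2R/4$, no finite number of calls guarantees success with
probability $2/3$. In the units \eqref{eq:units}, take
$f(x,\xi)=-x_1+2p^{-1}\xi\,(x_1-a)_+$, where $\xi$ is Bernoulli$(p)$,
$a\in\{\frac12,1\}$ and $x^*=(a,0,\dots,0)$. All realizations equal $-x_1$ on
$T_0$. The two problems have no common $\eps$-solution, and $N$ calls give the
same replies on both with probability at least $1-Np$. Now let $p\to0$.
\end{remark}

\subsection{Regions that miss part of the Thales ball}

Let $P\subset\R^2$ be compact, convex and symmetric about the first axis, and let
it contain $[0,1]\times\{0\}$. When $\|x^0-x^*\|=R$, define $Q_P$ by scaling $P$
by $R$, placing that segment on $[x^0,x^*]$, and revolving about it. For example,
$B_{3R}(x^*)$ comes from the disc of radius $3$ centered at $(1,0)$.

\begin{theorem}[Necessity of the Thales ball]\label{thm:exp}
Suppose $P$ does not contain the disc with diameter $[0,1]\times\{0\}$. Then there
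is $c_P>0$ such that the following holds for $d\ge1/c_P$. A method that finds a
$c_PM_2R$-solution with probability at least $1/2$, on every noiseless problem
satisfying Assumptions~\ref{as:convex} and~\ref{as:moment} with $Q=Q_P$, needs at
least $e^{c_Pd}$ calls.
\end{theorem}

If instead $P$ contains the disc in its interior, then $Q_P\supset T_\rho$ for
some $\rho>0$ depending only on $P$, and the next theorem applies.

\subsection{A matching accelerated method}

We modify the Similar Triangles Method \cite{triangles}, on which
\cite{kornilov} is also built, by adding a contraction towards the starting point.
In the units \eqref{eq:units}, for $\eps,\rho,\beta\in(0,1]$ and a small absolute
constant $c_0$, set
\begin{gather*}
\theta=\frac{\sqrt\rho}6,\quad \tau=\frac{\theta^2\eps}2,\quad
\gamma=\frac{\theta\eps}{4d^{1/4}},\quad b=(1-\theta)\gamma,\quad
s_k=\frac{\theta^2}4\Big(\frac{1-b}{1-\gamma}\Big)^k,\quad
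K=\min\{k:s_k\ge1/\eps\},\\
\Lambda=\ln\frac{3K}\beta,\quad D=d\theta^2+\Lambda,\quad
\eps_k=\frac{c_0\theta^2}{s_k},\quad \lambda_k=\eps_k^{-1/(\alpha-1)},\quad
B_k=\lceil\gamma D\eps_k^{-q}\rceil.
\end{gather*}

\begin{algorithm}[ht]
\caption{\alg}
\begin{algorithmic}[1]
\STATE $y^0=z^0=0$.
\FOR{$k=1,\dots,K$}
\STATE $x^k=(1-\gamma)y^{k-1}+\gamma z^{k-1}$.
\STATE Draw independent copies $g_{k,1},\dots,g_{k,B_k}$ of $g_{\lambda_k}(x^k)$
from \eqref{eq:estimate}, and let $g^k$ be their average.
\STATE $z^k=(1-b)z^{k-1}-\gamma s_kg^k$.
\STATE $y^k=(1-\gamma)y^{k-1}+\gamma z^k$.
\ENDFOR
\ENSURE $y^K$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of \alg]\label{thm:upper}
Let $\rho,\beta\in(0,1]$ and $0<\eps\le M_2R$. Let Assumptions~\ref{as:convex}
and~\ref{as:moment} hold with $Q=T_\rho$, and let
$\Delta\le c\rho^2\eps^2/(\sqrt dM_2R)$. With probability at least $1-\beta$, all
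queries of \alg{} lie in $T_\rho$ and its output is an $\eps$-solution. The
numbers of successive iterations and oracle calls satisfy
\[
K\le\frac{Cd^{1/4}M_2R}{\rho\eps}\ln\frac{2M_2R}{\rho\eps},\qquad
N\le\frac{d\rho+\ln(3K/\beta)}{\sqrt\rho}\left(\frac{CM_2R}{\rho\eps}\right)^q.
\]
\end{theorem}

Under \eqref{eq:regime} we have $\ln d=\ln(d\rho)+\ln(1/\rho)=\cO(d\rho)$, and
hence $\ln K=\cO(d\rho)$. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore
give the following.

\begin{corollary}
Under \eqref{eq:regime}, and for failure probability $e^{-d\rho}\le\beta\le1/2$,
the minimax number of calls under Assumptions~\ref{as:convex}
and~\ref{as:moment} on $T_\rho$ is
\[
\Theta_\alpha\left(d\,\rho^{-\frac{\alpha+1}{2(\alpha-1)}}
\Big(\frac{M_2R}\eps\Big)^{\frac\alpha{\alpha-1}}\right).
\]
For $\alpha=2$ this is also the minimax number of calls with convex realizations.
\end{corollary}

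\section{Details of the proof}\label{sec:details}

\paragraph{Lower bound.}
Write $x=(t,v)\in\R\times\R^{d-1}$. The base function decreases along the $t$-axis
with slope of order $\eps$. We mark $m\asymp\rho^{-1/2}$ windows on this axis. In
window $j$ we tilt the function by order $\rho\eps$ in a hidden direction $w_j$.
The width $\sqrt\rho$ is what allows the curvature in $t$ to absorb independent
tilts.

In problem $j$ the descent ends at a point $x_j^*$ that is displaced from window
$j$ along $w_j$. Within the region of problem $j$, the end of the descent is
visible only where $v$ has correlation more than $\sqrt\rho$ with $w_j$. Outside
the region, the oracle almost always imitates the base function. Achieving that
correlation takes order $d\rho$ linear measurements of $w_j$. The tilt is carried
by an event of probability of order $(\rho\eps)^q$, so each measurement costs
order $(\rho\eps)^{-q}$ calls. Finally, a constant fraction of the windows must be
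inspected. The product of these three factors is \eqref{eq:lower1}.

\paragraph{Upper bound.}
Let $F$ be the smoothed objective gap. The method follows the minimizers of
$s_kF+\frac12\|\cdot\|^2$ at distance $\cO(\theta)$. By itself this would only
keep it in $T_{\cO(\theta)}$. The key step, Lemma~\ref{lem:geometry}, shows that
the terms of first order in $\theta$ cancel, so the queries stay in
$T_{36\theta^2}$. We can thus take $\theta\asymp\sqrt\rho$. The parameter $s_k$
doubles after order $1/\theta$ averaging periods of $1/\gamma$ iterations each.
These periods play the role of the windows in the lower bound.

\section{Conclusion and future directions}\label{sec:conclusion}

The ball of radius $3R$ in \cite{kornilov} can be replaced by a ball of radius
$(\frac12+\rho)R$, for any fixed $\rho>0$, with no loss in the order of the
complexity. Among convex regions of revolution of fixed shape, the Thales ball is
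the limit. We have also determined the cost of approaching it in the range
\eqref{eq:regime}.

Three questions remain open. For convex realizations and $\alpha<2$, our bounds
differ by a factor of up to $\rho^{-1/2}$. For margins below the range
\eqref{eq:regime} we do not know the exact rate. Finally, we prove no lower bound
on the number of successive iterations.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The objectives}

Write $x=(t,v)\in\R\times\R^n$ with $n=d-1$, and put
\[
\nu=1000\eps,\quad \sigma=16\rho,\quad \ell=20\sqrt\rho,\quad
m=\Big\lfloor\frac1{4\ell}\Big\rfloor,\quad
a_j=\frac14+\frac j{2m}\quad(1\le j\le m).
\]
Let $\omega(s)=(1-s^2)_+^3$ and $\omega_j(t)=\omega((t-a_j)/\ell)$. The function
$\omega$ is $C^2$, with $|\omega'|\le2$ and $|\omega''|\le6$. The windows
$\{\omega_j\ne0\}$ are disjoint. We use three constructions.
\begin{itemize}
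\item In (A) and (C), the vectors $w_1,\dots,w_m\sim\cN(0,I/n)$ are independent,
and $W(t)=\sum_j\omega_j(t)w_j$.
\item In (B), $w_1=\dots=w_m=w\sim\cN(0,I/n)$, and $W(t)\equiv w$.
\end{itemize}
In each case $W(a_j)=w_j$. Call $\mathbf w=(w_j)$ \emph{regular} if
$0.9\le\|w_j\|\le1.1$ for all $j$. This has probability at least
$1-2me^{-cn}\ge0.9$, because \eqref{eq:regime} gives $m\le\sqrt d$ and makes $d$
large. Define
\[
f_0(t,v)=\nu\Big[\tfrac12(1-t)^2+\tfrac\sigma2\|v\|^2-\sigma\la W(t),v\ra\Big].
\]
For regular $\mathbf w$, this function is convex on $B_2(0)$. Indeed, the
$v$-block of the Hessian of $f_0/\nu$ is $\sigma I$, and its Schur complement is
\[
1-\sigma\la W'',v\ra-\sigma\|W'\|^2\ge1-(13.2+4.84)\sigma/\ell^2>0,
\]
since $\sigma/\ell^2=1/25$. On the same ball,
$\|\nabla f_0\|\le\nu(3+4.4\sigma/\ell+3.1\sigma)\le4\nu\le1$.

For regular $\mathbf w$ set $x_j^*=(a_j,w_j/2)$ and $f_j^*=f_0(x_j^*)$. Then
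$\|x_j^*\|\le1$. Let $Q_j$ be the set \eqref{eq:thales} with $x^*=x_j^*$, so that
$Q_j\subset B_{1+\rho}(0)$. Define
\[
f_j(x)=\min_{y\in Q_j}\big\{\max(f_0(y),f_j^*)+\|x-y\|\big\}.
\]
This function is convex and $1$-Lipschitz on $\R^d$. It equals $\max(f_0,f_j^*)$
on $Q_j$, and $x_j^*$ minimizes it. We say that $(t,v)$ \emph{hits} $j$ if
$|\la w_j,v\ra|>\sqrt\rho\,\|v\|$.

\begin{lemma}\label{lem:hit}
Let $\mathbf w$ be regular.
(i) If $x\in Q_j$ does not hit $j$, then $f_j(x)=f_0(x)$.
(ii) If $\hat x=(\hat t,\hat v)$ is an $\eps$-solution for $f_j$ and does not hit
$j$, then $|\hat t-a_j|\le0.005$.
\end{lemma}

\begin{proof}
Let $x=(t,v)\in Q_j$ and $u=\la w_j,v\ra$. We have
$f_0(a_j,0)-f_j^*=\frac38\nu\sigma\|w_j\|^2\ge0.3\,\nu\sigma$. The tangent
inequality at $(a_j,0)$ and the definition of $Q_j$ give
\begin{align}
(f_0(x)-f_j^*)/\nu&\ge-(1-a_j)(t-a_j)+\sigma(0.3-u),\label{eq:tangent}\\
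t(t-a_j)+\|v\|^2-u/2&\le\rho.\label{eq:member}
\end{align}

(i) Here $|u|\le\sqrt\rho\|v\|\le0.05$. Suppose $f_0(x)<f_j^*$. Since
$\frac14\le a_j\le\frac34$, inequality \eqref{eq:tangent} gives $t-a_j>\sigma/3$,
so $t(t-a_j)>4\rho/3$. Also
$\|v\|^2-u/2\ge\|v\|^2-\sqrt\rho\|v\|/2\ge-\rho/16$. Together these contradict
\eqref{eq:member}.

(ii) By the definition of $f_j$, some $x\in Q_j$ satisfies $\|x-\hat x\|\le\eps$
and $f_0(x)\le f_j^*+\eps$. For this point $|u|\le2\sqrt\rho+1.1\eps\le10^{-3}$.
Then \eqref{eq:tangent} gives $t-a_j\ge-4\eps/\nu=-0.004$. Inequality
\eqref{eq:member} gives $t(t-a_j)\le10^{-3}$, so $t-a_j\le0.004$. Finally,
$|\hat t-t|\le\eps\le10^{-3}$.
\end{proof}

\subsection{The oracles}

Let $\chi$ be Bernoulli$(p)$. The \emph{base oracle} has realizations
$\Psi(x,\xi)=Af_0(x)+\Xi(x)$ on $B_2(0)$ and $\Psi=0$ elsewhere, where
\[
\begin{array}{llll}
\text{(A)}&A=1,&
\Xi=(1-\chi/p)\,\nu\sigma\sum_j\omega_j(t)\,\clip(\la w_j,v\ra,2\sqrt\rho),&
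p=(4\nu\sigma)^q;\\[3pt]
\text{(B)}&A=1,&\Xi=(1-\chi/p)\,\nu\sigma\la w,v\ra,&p=(4\nu\sigma)^q;\\[3pt]
\text{(C)}&A=\chi/p,&\Xi=(\chi/p)\,\nu\,(\eta_0+\eta_1t+\la\eta',v\ra),&
p=(6\nu)^q.
\end{array}
\]
Here $\eta_0,\eta_1\sim\cN(0,1)$, $\eta'\sim\cN(0,I/n)$ and $\chi$ are
independent. In each case $\EE A=1$ and $\EE\,\Xi(x)=0$. The base oracle is
defined for every $\mathbf w$.

Define $N_*$ in the three cases by
\[
\text{(A)}\ \ \frac{mn\rho}{4000\,p},\qquad
\text{(B)}\ \ \frac{n\rho}{4000\,p},\qquad
\text{(C)}\ \ \frac{mn\rho}{4000\,p\,\sigma^2}.
\]
We will show that a method with $N\le N_*$ calls fails. Since
$m\asymp\rho^{-1/2}$, case (A) then gives \eqref{eq:lower1}, and cases (B) and (C)
give the two terms of \eqref{eq:lower2}. In all cases
$N_*\le d(\rho\eps)^{-q}\le d\rho\,(\rho\eps)^{-2q}$. So \eqref{eq:regime}, with
$C$ large enough, implies
\begin{equation}\label{eq:union}
(4N+2)e^{-n\rho/8}\le0.01.
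\end{equation}

Let $\chi'$ be an independent Bernoulli$(p')$ variable with $p'=1/(100(N_*+1))$,
included in $\xi$. For regular $\mathbf w$, \emph{problem $j$} has realizations
\[
f_j(x,\xi)=\begin{cases}
Af_j(x)+\Xi(x),&x\in Q_j,\\
\Psi(x,\xi)+(\chi'/p')\big(f_j(x)-\EE_\xi\Psi(x,\xi)\big),&x\notin Q_j.
\end{cases}
\]
Their mean is $f_j$ everywhere.

We check Assumption~\ref{as:moment} on $Q_j$. The sum over $j$ in (A) is
$0.2$-Lipschitz in $t$ and $1.1$-Lipschitz in $v$. So in (A) and (B) we may take
$M_2(\xi)=5\nu+2\nu\sigma\chi/p$, whose $L_\alpha$ norm is at most
$5\nu+2\nu\sigma p^{-1/q}\le1$. In (C) we may take
$M_2(\xi)=(\chi/p)\nu(4+\|(\eta_1,\eta')\|)$, whose $L_\alpha$ norm is at most
$6\nu p^{-1/q}=1$. In (B) and (C) we have $A\ge0$ and $\Xi$ is affine, so the
realizations are convex on $Q_j$.

\subsection{Few indices are hit}

\begin{lemma}\label{lem:gauss}
Let $\mathbf w$ consist of independent $\cN(0,I/n)$ blocks $w_j\in\R^n$. A
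procedure makes a bounded number of adaptive observations
$\la\mathbf a,\mathbf w\ra$, each either exact or perturbed by independent
$\cN(0,1)$ noise. It also lists at most $2N+1$ points, determined by the
observations. Let $\hat{\mathbf w}$ be the final posterior mean. Then
\[
\PP(\text{some listed point hits }j)\le4\,\EE\|\hat w_j\|^2/\rho+0.01.
\]
Moreover, $\EE\|\hat{\mathbf w}\|^2$ is at most the expected total cost of the
observations, where an exact one costs $1/n$ and a noisy one costs
$\|\mathbf a\|^2/n^2$.
\end{lemma}

\begin{proof}
By induction, the posterior is Gaussian with covariance $\Sigma\preceq I/n$. An
observation with noise variance $\kappa\in\{0,1\}$ lowers
$\operatorname{tr}\Sigma$ by
$\|\Sigma\mathbf a\|^2/(\mathbf a^\top\Sigma\mathbf a+\kappa)$, with $0/0=0$. This
is at most its cost. Since
$\EE\|\hat{\mathbf w}\|^2=\EE\operatorname{tr}(I/n-\Sigma)$, the second claim
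follows.

Given the observations, each listed point is fixed, and $\la w_j-\hat w_j,v\ra$ is
a centered Gaussian with variance at most $\|v\|^2/n$. If
$\|\hat w_j\|\le\sqrt\rho/2$, the point therefore hits $j$ with conditional
probability at most $2e^{-n\rho/8}$. Markov's inequality and \eqref{eq:union} give
the first claim.
\end{proof}

Run the method on the base oracle with random $\mathbf w$. Let $\mathcal H_j$ be
the event that a query point or the output hits $j$.

\begin{lemma}\label{lem:few}
If $N\le N_*$, then $\frac1m\sum_j\PP(\mathcal H_j)\le0.1$.
\end{lemma}

\begin{proof}
(A) Call a query point a \emph{$j$-probe} if it lies in $B_2(0)$, has
$\omega_j(t)\ne0$, and belongs to a call with $\chi=1$. Let $N_j$ be the number of
$j$-probes. The windows are disjoint, so $\sum_j\EE N_j\le2pN$.

Fix $j$. Condition on the other $w_i$, on all the variables $\chi$, and on the
random bits of the method. At a point of $B_2(0)$ that does not hit $j$, the terms
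of $\Psi$ involving $w_j$ add up to
\begin{equation}\label{eq:linear}
-(\chi/p)\,\nu\sigma\,\omega_j(t)\la w_j,v\ra.
\end{equation}
Consider a modified run in which these terms are replaced by \eqref{eq:linear}
throughout $B_2(0)$. Halt it before any reply that would bring the number of
answered $j$-probes above $r=\lfloor n\rho/100\rfloor$. This run makes at most $r$
exact observations of $w_j$. By Lemma~\ref{lem:gauss}, it selects a point hitting
$j$ with probability at most $4r/(n\rho)+0.01\le0.05$.

On $\mathcal H_j\cap\{N_j\le r\}$, the two runs agree up to and including the
selection of the first point that hits $j$. Hence
\[
\PP(\mathcal H_j)\le0.05+\PP(N_j>r)\le0.05+100\,\EE N_j/(n\rho).
\]
The average over $j$ is at most $0.05+200pN/(mn\rho)\le0.1$.

(B) Replies depend on $w$ only through $\chi\la w,v\ra$. Conditionally on the
variables $\chi$ and the random bits, Lemma~\ref{lem:gauss} applies with one
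block. The expected number of exact observations is at most $2pN$. Thus
$\PP(\mathcal H_j)\le8pN/(n\rho)+0.01\le0.1$.

(C) Condition as in (B). Only calls with $\chi=1$ carry information. After
rescaling and subtracting known terms, the reply at $(t,v)\in B_2(0)$ is
\[
-\sigma\la W(t),v\ra+\eta_0+\eta_1t+\la\eta',v\ra.
\]
Combine the replies at $(t,v)$ and $(t',v')$ with coefficients $h,h'$. If only one
point lies in $B_2(0)$, we may treat it as queried twice. The noise in the
combination has variance
\[
V=(h+h')^2+(ht+h't')^2+\|hv+h'v'\|^2/n.
\]
The signal is the following linear functional of $\mathbf w$:
\[
-\sigma\la W(t),hv+h'v'\ra-\sigma h'\la W(t')-W(t),v'\ra.
\]
The curve $t\mapsto(\omega_j(t))_j$ has norm at most $1$ and speed at most
$2/\ell$. So the standard deviation of the signal under the prior is at most
\[
\sigma\Big(\frac{\|hv+h'v'\|}{\sqrt n}+\frac{4|h'(t'-t)|}{\ell\sqrt n}\Big)
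\le\sigma\sqrt{3V}.
\]
Here we used $h'(t'-t)=(ht+h't')-(h+h')t$, $|t|\le2$, and $4/(\ell\sqrt n)\le1/2$.

After whitening the noise, the call thus amounts to at most two noisy observations,
each with $\|\mathbf a\|^2/n\le3\sigma^2$. Lemma~\ref{lem:gauss} gives
$\sum_j\EE\|\hat w_j\|^2\le6pN\sigma^2/n$. The average of $\PP(\mathcal H_j)$ is
therefore at most $24pN\sigma^2/(mn\rho)+0.01\le0.1$.
\end{proof}

To finish, couple the base run with the run on problem $j$, using the same random
bits and the same $\xi$'s. With probability at least $0.99$, every $\chi'$ is zero.
If also $\mathcal H_j$ fails, the two runs coincide by Lemma~\ref{lem:hit}(i). By
Lemma~\ref{lem:hit}(ii), success then requires the output of the base run to
satisfy $|\hat t-a_j|\le0.005$. That output does not depend on $j$, and the
condition holds for at most $0.02m+1\le m/10$ indices.

Take $j$ uniform and condition on $\mathbf w$ being regular. The success
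probability is at most $(0.01+0.1+0.1)/0.9<1/2$. Hence the method succeeds with
probability less than $1/2$ on some admissible problem. \qed

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

Since $P$ is convex, it misses a boundary point of the disc. This point is not an
endpoint of the diameter. By symmetry we may write it as $(a^2,aa')$, with
$a,a'>0$ and $a^2+a'^2=1$.

Let $w$ be uniform on the unit sphere of $\R^{d-1}$ and let $x^*=(a,a'w)$. For
$x=(t,v)$ put $u=\la w,v\ra$. The point $(a,0)$ has coordinate $a^2$ along $x^*$
and distance $aa'$ from that axis, so it is not in $Q_P$.

The image $P'$ of $Q_P$ under $x\mapsto(t,u)$ is a rotated copy of $P$ that
depends on neither $w$ nor $d$. It contains $(0,0)$ and $(a,a')$, but not $(a,0)$.
It is therefore disjoint from the quadrant $\{t\ge a,\ u\le0\}$, because any point
of that quadrant forms with $(0,0)$ and $(a,a')$ a triangle containing $(a,0)$. By
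compactness there is $\eta\in(0,a'/2)$, depending only on $P$, such that
\[
x\in Q_P,\ u\le\eta\quad\Longrightarrow\quad t\le a-\eta.
\]
Let $r_P\ge1$ bound the norm on $P$, let $\kappa=\eta/(1+r_P)$, and define
\begin{align*}
f(x)&=\max\{a-t,\ \kappa(a'-\max(u,\eta)),\ \|x\|-r_P,\ 0\},\\
f_\circ(x)&=\max\{a-t,\ \kappa(a'-\eta),\ \|x\|-r_P\}.
\end{align*}
The function $f$ is $1$-Lipschitz and nonnegative, and $f(x^*)=0$. If $x\in Q_P$
and $u\le\eta$, then $a-t\ge\eta\ge\kappa(a'-u)$. So on $Q_P$ we have
$f=\max\{a-t,\kappa(a'-u),0\}$, which is convex.

The function $f_\circ$ does not depend on $w$ and is at least $\kappa a'/2$. It
equals $f$ unless $u>\eta$ and $\|x\|\le r_P+1$. Run the method on $f_\circ$. Its
at most $2N+1$ query and output points are independent of $w$. By concentration on
the sphere, $f=f_\circ$ at all of them, except with probability at most
$(4N+2)\exp(-c(d-1)\eta^2/(r_P+1)^2)$. Outside this event the run on $f$ is the
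same, and its error is at least $\kappa a'/2$. A small enough $c_P$ gives the
theorem. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

On $T_\rho$ the function $f$ is convex and $1$-Lipschitz. Extend it from there by
$\varphi(x)=\min_{y\in T_\rho}\{f(y)+\|x-y\|\}$, and put $F=\varphi_\tau-f(x^*)$.
By Lemma~\ref{lem:smooth}, $F$ is convex, nonnegative, $1$-Lipschitz and
$L$-smooth with $L=\sqrt d/\tau$. Also $F(x^*)\le\tau$, and $f-f(x^*)\le F$ on
$T_\rho$.

We analyze an auxiliary process in which every $g_{k,j}$ is replaced by
$\nabla F(x^k)$ whenever $B_\tau(x^k)\not\subset T_\rho$. We will show that, with
probability at least $1-\beta$, no replacement occurs and the output is an
$\eps$-solution. On that event the process coincides with the algorithm.

The ratio $s_k/s_{k-1}$ lies in $[1+\theta\gamma,2]$. Hence, for $k\le K$,
\begin{equation}\label{eq:params}
s_k\le2/\eps,\qquad s_k\tau\le\theta^2,\qquad L\gamma^2s_k\le\tfrac14,\qquad
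b\le\gamma\le\theta/4\le\tfrac1{24}.
\end{equation}
Let $H_k=s_kF+\frac12\|\cdot\|^2$, with minimizer $u_k$ and minimum $\psi_k$.
These are deterministic, and
$\frac12\|u_k\|^2\le\psi_k\le H_k(x^*)\le\frac12+\theta^2$. Define $n_0=0$,
$n_k=(1-b)n_{k-1}+b\|z^k\|^2$, and
\[
\cE_k(u)=s_kF(y^k)+\tfrac12n_k+\tfrac12\|z^k-u\|^2-H_k(u).
\]
For $\|u\|\le2$ we have $\cE_0(u)=s_0(F(0)-F(u))\le\theta^2/2$.

\subsection{Deterministic part}

\begin{lemma}\label{lem:step}
Let $S_k=\gamma s_k(g^k-\nabla F(x^k))$. For every $u$,
\[
\cE_k(u)\le(1-b)\cE_{k-1}(u)+\la S_k,u-z^{k-1}\ra+\|S_k\|^2.
\]
\end{lemma}

\begin{proof}
Since $y^k-x^k=\gamma(z^k-z^{k-1})$, smoothness and convexity give
\[
F(y^k)-F(u)\le(1-\gamma)(F(y^{k-1})-F(u))+\gamma\la\nabla F(x^k),z^k-u\ra
+\tfrac{L\gamma^2}2\|z^k-z^{k-1}\|^2.
\]
From $\gamma s_kg^k=(1-b)(z^{k-1}-z^k)-bz^k$ we obtain
\[
\gamma s_k\la g^k,z^k-u\ra=
\tfrac{1-b}2\big(\|z^{k-1}-u\|^2-\|z^k-z^{k-1}\|^2\big)
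-\tfrac12\|z^k-u\|^2+\tfrac b2\big(\|u\|^2-\|z^k\|^2\big).
\]
Multiply the first display by $s_k$ and insert the second. Using
$s_k(1-\gamma)=(1-b)s_{k-1}$ and \eqref{eq:params}, we get
\[
\cE_k(u)\le(1-b)\cE_{k-1}(u)+\la S_k,u-z^k\ra-\tfrac14\|z^k-z^{k-1}\|^2.
\]
Young's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:geometry}
Let $0\le k\le K$. Suppose $\cE_i(u_i)\le\theta^2$ and $\cE_i(x^*)\le\theta^2$ for
all $0\le i\le k$. Then $\|z^k\|\le2$, $F(y^k)\le1/s_k$, $y^k\in T_\rho$, and
$B_\tau(x^{k+1})\subset T_\rho$, where $x^{k+1}=(1-\gamma)y^k+\gamma z^k$.
\end{lemma}

\begin{proof}
\emph{Step 1: distance to the regularization path.} Let $i\le k$. The bound
$\cE_i(u_i)\le\theta^2$ gives $n_i\le1+4\theta^2\le2$. We have
$y^i=\sum_{j<i}\gamma(1-\gamma)^jz^{i-j}$ and
$n_i=\sum_{j<i}b(1-b)^j\|z^{i-j}\|^2$. By Cauchy--Schwarz,
\[
\|y^i\|^2\le n_i\sum_{j\ge0}\frac{\gamma^2(1-\gamma)^{2j}}{b(1-b)^j}
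=\frac{1-b}{1-b-\theta^2}\,n_i\le n_i+4\theta^2.
\]
Thus $s_iF(y^i)+\frac12n_i\ge H_i(y^i)-2\theta^2$. With $s_iF(x^*)\le\theta^2$,
the two hypotheses now give
\begin{align}
H_i(y^i)-\psi_i+\tfrac12\|z^i-u_i\|^2&\le3\theta^2,\label{eq:track}\\
\la z^i,x^*\ra&\ge\tfrac12\|z^i\|^2+\psi_i-4\theta^2.\label{eq:cut}
\end{align}
By \eqref{eq:track} and the $1$-strong convexity of $H_k$,
\[
\|y^k-u_k\|^2+\|z^k-u_k\|^2\le6\theta^2.
\]
So $\|y^k\|,\|z^k\|\le2$ and $\|y^k-z^k\|\le4\theta$. Also
$s_kF(y^k)\le\psi_k+3\theta^2\le1$.

\emph{Step 2: comparison with earlier values of $\psi$.} Put
$V=\frac12\|y^k\|^2\le2$ and $r_i=1-s_i/s_k$. Step 1 gives
$\psi_k\ge V-3\theta^2$ and $\frac12\|u_k\|^2\ge V-5\theta$. We have
$H_i=(1-r_i)H_k+\frac{r_i}2\|\cdot\|^2$ and
$H_k\ge\psi_k+\frac12\|\cdot-u_k\|^2$. Minimizing the resulting quadratic lower
bound yields
\begin{equation}\label{eq:cancel}
\psi_i\ge(1-r_i)\psi_k+\tfrac{r_i(1-r_i)}2\|u_k\|^2
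\ge V-2r_i^2-5\theta r_i-3\theta^2.
\end{equation}
Note that the terms $\pm r_iV$ have cancelled.

\emph{Step 3: averaging.} Write $y^k=\sum_{i=0}^kp_iz^i$, where
$p_0=(1-\gamma)^k$ and $p_i=\gamma(1-\gamma)^{k-i}$ for $i\ge1$. Under these
weights $k-i$ is a geometric variable capped at $k$, so
$\sum_ip_i(k-i)^2\le2/\gamma^2$. By Bernoulli's inequality,
$r_i\le(k-i)\theta\gamma/(1-b)$. Hence $\sum_ip_ir_i^2\le4\theta^2$ and
$\sum_ip_ir_i\le2\theta$. Average \eqref{eq:cut}, and apply \eqref{eq:cancel} and
Jensen's inequality:
\[
\la y^k,x^*\ra\ge V+(V-21\theta^2)-4\theta^2=\|y^k\|^2-25\theta^2.
\]
In particular $y^k\in T_\rho$. Every $x\in B_\tau(x^{k+1})$ is within
$4\gamma\theta+\tau\le2\theta^2$ of $y^k$. Since $\|2y^k-x^*\|\le5$,
\[
\la x,x-x^*\ra\le25\theta^2+10\theta^2+4\theta^4\le36\theta^2=\rho.\qedhere
\]
\end{proof}

\subsection{Stochastic part}

Let $\zeta_{k,j}=\frac{\gamma s_k}{B_k}(g_{k,j}-\nabla F(x^k))$ and
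$S_{k,j}=\sum_{l\le j}\zeta_{k,l}$, so that $S_k=S_{k,B_k}$. Reveal the samples
one at a time, and put $t_*=4\Lambda/\theta^2$. We choose the constant in the
condition on $\Delta$ so that $\Delta\le c_0\theta^4\eps^2/(4\sqrt d)$.

\begin{lemma}\label{lem:mgf}
Let $c_0$ be a small enough absolute constant. Let $v$ be determined by the
samples preceding $(k,j)$, with $\|v\|\le6$, and let
$X=\la\zeta_{k,j},v\ra+\|\zeta_{k,j}\|^2$. Conditionally on those samples,
\[
\EE e^{tX}\le\exp\Big(\frac{t\gamma\theta^2}{8B_k}\Big)
\qquad\text{for }0\le t\le t_*.
\]
\end{lemma}

\begin{proof}
We may assume $B_\tau(x^k)\subset T_\rho$, since otherwise $X=0$. Write
$h=\gamma s_k/B_k$ and $\lambda=\lambda_k$. Since $\eps_k\le4c_0\le1$, we have
$\lambda\ge1$. The choice of $B_k$ gives $h\lambda\le c_0\theta^2/D$, so
\begin{equation}\label{eq:small}
dh\lambda\le c_0,\qquad th\lambda\le4c_0.
\end{equation}
Let $Z=\sqrt d\la\mathbf e,v/\|v\|\ra$, using any fixed unit vector if $v=0$.

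Let $Y_0$ be the variable $Y$ of \eqref{eq:estimate} computed without $\delta$.
Then $\EE[\sqrt d\,Y_0\mathbf e]=\nabla F(x^k)$ and
$|Y-Y_0|\le\sqrt d\Delta/\tau\le\eps_k$. Given $\xi$, the variable $Y_0$ is an odd
and $\sqrt dM_2(\xi)$-Lipschitz function of $\mathbf e$. Concentration on the
sphere gives $\EE[Y_0^4\mid\xi]\le CM_2(\xi)^4$ and $\EE e^{4|Z|}\le C$. Apply
Cauchy--Schwarz conditionally on $\xi$, and then Assumption~\ref{as:moment}:
\begin{equation}\label{eq:joint}
\EE\big[(1+|Y|^\alpha)e^{2|Z|}\big]\le C.
\end{equation}
Since $|Y-\clip(Y,\lambda)|\le|Y|^\alpha\lambda^{1-\alpha}=|Y|^\alpha\eps_k$, it
follows that
\[
|\EE\la\zeta_{k,j},v\ra|\le6h\eps_k\,\EE[(1+|Y|^\alpha)|Z|]\le Ch\eps_k.
\]

Put $U=1+|\clip(Y,\lambda)|$. Then $U\le2\lambda$ and
$U^2\le2\lambda\eps_k(1+|Y|^\alpha)$. Also $\|\zeta_{k,j}\|^2\le dh^2U^2$. By
\eqref{eq:small} and \eqref{eq:joint}, this is at most $hU$ and has mean at most
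$Ch\eps_k$. Therefore
\[
\EE X\le Ch\eps_k,\qquad |X|\le7hU(1+|Z|),\qquad
t|X|\le56c_0(1+|Z|)\le1+|Z|.
\]
Now use $e^x\le1+x+x^2e^{|x|}$, \eqref{eq:joint} and \eqref{eq:small}:
\[
\EE e^{tX}\le1+Cth\eps_k+Ct^2h^2\lambda\eps_k\le1+Cth\eps_k
=1+Cc_0\,t\gamma\theta^2/B_k.
\]
The constant $C$ does not depend on $c_0\le1/56$, so we can take $Cc_0\le1/8$.
\end{proof}

For every $u$ we have the identities
\begin{align}
\|S_{i,j}\|^2&=\sum_{l\le j}\big(\la\zeta_{i,l},2S_{i,l-1}\ra
+\|\zeta_{i,l}\|^2\big),\label{eq:id1}\\
\la S_i,u-z^{i-1}\ra+\|S_i\|^2&=\sum_{l\le B_i}
\big(\la\zeta_{i,l},u-z^{i-1}+2S_{i,l-1}\ra+\|\zeta_{i,l}\|^2\big).\label{eq:id2}
\end{align}
Let $X_{i,l}$ and $X_{i,l}(u)$ be the summands of \eqref{eq:id1} and
\eqref{eq:id2}, truncated as follows: the vector paired with $\zeta_{i,l}$ is
replaced by zero if its norm exceeds $6$.

Fix $i$. By Lemma~\ref{lem:mgf} with $t=t_*$ and the maximal inequality for
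nonnegative supermartingales, with probability at least $1-e^{-\Lambda}$,
\[
\sum_{l\le j}X_{i,l}\le\gamma\theta^2/8+\Lambda/t_*\le1
\qquad\text{for all }j\le B_i.
\]
By induction on $j$, no truncation then occurs in \eqref{eq:id1}, and
$\|S_{i,j}\|\le1$ for all $j$.

Next fix $k\ge1$ and $u\in\{u_k,x^*\}$. Apply Lemma~\ref{lem:mgf} in iteration $i$
with $t=t_*(1-b)^{k-i}$, and then Markov's inequality. With probability at least
$1-e^{-\Lambda}$,
\begin{equation}\label{eq:weighted}
\sum_{i=1}^k(1-b)^{k-i}\sum_{l\le B_i}X_{i,l}(u)
\le\frac{\gamma\theta^2}{8b}+\frac\Lambda{t_*}\le\frac{\theta^2}2.
\end{equation}
These $3K$ events hold together with probability at least $1-\beta$.

On their intersection we show by induction that $\cE_k(u_k)\le\theta^2$ and
$\cE_k(x^*)\le\theta^2$ for all $k\le K$. This holds for $k=0$. If it holds for
all indices below $k$, Lemma~\ref{lem:geometry} gives $\|z^i\|\le2$ for $i<k$.
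Since $\|u\|\le2$ and $\|S_{i,l}\|\le1$, no truncation occurs in
\eqref{eq:weighted}. Unrolling Lemma~\ref{lem:step} and using \eqref{eq:id2} gives
$\cE_k(u)\le\theta^2/2+\theta^2/2$, which completes the induction.

By Lemma~\ref{lem:geometry}, every $B_\tau(x^k)$ lies in $T_\rho$, so the
auxiliary process is the algorithm itself. The same lemma gives $y^K\in T_\rho$ and
\[
f(y^K)-f(x^*)\le F(y^K)\le1/s_K\le\eps.
\]

\subsection{Counting iterations and calls}

We have $K\le1+\ln(4/(\theta^2\eps))/\ln(1+\theta\gamma)$ and
$\theta\gamma=\rho\eps/(144d^{1/4})$, which gives the bound on $K$. Next,
\[
\sum_{k\le K}(s_k/s_K)^q\le\sum_{j\ge0}\Big(\frac{1-\gamma}{1-b}\Big)^j
\le\frac1{\theta\gamma},\qquad \eps_K\ge\frac{c_0\rho\eps}{72}.
\]
Therefore
\[
N=\sum_{k=1}^KB_k\le K+\frac D\theta\Big(\frac{72}{c_0\rho\eps}\Big)^q.
\]
Finally, $2\sqrt d\le D/\theta\le6(d\rho+\Lambda)/\sqrt\rho$ and $q\ge2$. So the
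second term dominates $K$ up to an absolute constant, and the stated bound on $N$
follows. \qed

\end{document}
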